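# Accelerating the Multi-Step Matrix Splitting Iteration by a Divergent Inner Iteration: Sharp Rates for PageRank on Unions of Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general multi-step matrix splitting (GMMS) method for PageRank has a parameter $\psi$, normally taken in $(0,1)$, and allows the number $m_k$ of inner steps to vary. We ask how fast it can be made when the splitting and $\psi>0$ stay fixed and only the integers $m_k$ are scheduled. We answer this up to constants for the damped Jacobi splitting, with predetermined schedules and exact arithmetic, as the damping factor $\alpha$ tends to $1$. Let $\kappa=1/(1-\alpha)$. On undirected graphs, the best worst-case asymptotic cost per digit is $\Theta(\sqrt{\kappa\log\kappa})$ matrix-vector products. On weighted unions of directed cycles of length at most $d$, where $d\ge3$, it is $\Theta(\kappa^{d/(d+2)}(\log\log\kappa)^{2/(d+2)})$. The optimal inner iteration is divergent. If $\psi\le1$, or if $m_k$ is constant, the cost is at least of order $\kappa$.

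*Keywords.* PageRank, inner-outer iteration, matrix splitting, optimal parameters, polynomial acceleration.

## 1. Introduction

PageRank [2] ranks the nodes of a graph by the stationary distribution of a random walk with restarts. Let $P$ be the column-stochastic link matrix, $v$ a probability vector and $\alpha\in(0,1)$ the damping factor. The PageRank vector $x^*$ solves
$$(I-\alpha P)x=(1-\alpha)v.\tag{1.1}$$
In the worst case the power method needs on the order of $1/(1-\alpha)$ matrix-vector products per digit.

Many splitting methods have been designed to reduce this cost. Gleich et al. [3] introduced the inner-outer iteration, whose convergence was studied further by Bai [4]. Gu et al. [5] inserted one power step before each outer step, and Wen et al. [6] inserted several. Tian et al. [7] replaced the power splitting by a general one. The GMMS method of Tian, Li and Liu [1] contains all these methods. Its $k$-th outer step consists of $m$ steps of a splitting $I-\alpha P=M-N$, followed by $m_k$ inner steps with iteration matrix $\psi M^{-1}N$.

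The convergence theorem in [1] assumes $0<\psi<1$. It permits variable $m_k$, but the comparisons and experiments there keep $m_k$ constant, and the optimal parameters are left open. Recently He et al. [8] optimized the parameter of a related inner-outer method with two inner steps, and also left the general case open.

We ask whether the freedom to vary $m_k$ can change the order of the convergence rate. No polynomial method can do so on all directed graphs, because the eigenvalues of long directed cycles fill a circle. We therefore consider unions of cycles of length at most $d$. The case $d=2$ is that of undirected graphs, which supply three of the six test problems in [1]. Put
$$L=\log\frac1{1-\alpha},\qquad \Lambda=\begin{cases}L,&d=2,\\ \log L,&d\ge3,\end{cases}\qquad \Phi=\frac{(1-\alpha)^{d/(d+2)}}{\Lambda^{2/(d+2)}}.\tag{1.2}$$
For a fixed damped Jacobi splitting, we show that the best worst-case rate per product, over all $\psi>0$, $m$ and predetermined $\{m_k\}$, has order $\Phi$ as $\alpha\to1$. It is attained at $\psi=e^{1/\Lambda}$. For comparison, unrestricted polynomial methods have a best rate of order $(1-\alpha)^{d/(d+2)}$, by standard potential theory (see [9]). For $d=2$ that is the Chebyshev rate.

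Acceleration by occasional long steps goes back to Young [10] and to Lebedev and Finogenov [11]. It also underlies scheduled relaxation [12,13] and the fractal and silver schedules [14,15]. Adsuara et al. [13] observed numerically that good relaxation weights are roughly geometrically spaced. Agarwal et al. [14] explained why a single long step per period does not accelerate in general, which is analogous to our Theorem 4.1(ii). In these works the step lengths are free real numbers, and each step costs one product. In the GMMS method, long steps arise only from truncating a divergent inner iteration. Their lengths are then tied to the powers of $\psi$, and a finer range of lengths costs more inner steps. This conflict produces the factor $\Lambda$.

Section 2 recalls the method and defines its rate. Section 3 constructs accelerated schedules, and Section 4 proves the matching bounds. Section 5 discusses the parameters and gives an explicit schedule. Section 6 concludes.

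## 2. The GMMS iteration method

Fix $0<\omega<1$ and take the regular splitting
$$M=\frac1\omega I,\qquad N=\Big(\frac1\omega-1\Big)I+\alpha P.\tag{2.1}$$
When $P$ has zero diagonal, this is the damped Jacobi splitting, that is, the AOR splitting of [1] with $\gamma=0$. Write $B=\omega(I-\alpha P)$ and $\epsilon=\omega(1-\alpha)$. Then $M^{-1}N=I-B$ has spectral radius $1-\epsilon$.

**The GMMS iteration method** [1, Algorithm 3]. For $k=1,2,\dots$, apply $m\ge0$ steps $Mx\leftarrow Nx+(1-\alpha)v$ to $x_{k-1}$ and call the result $y_0$. Then compute
$$My_{j+1}=\psi Ny_j+(1-\psi)Ny_0+(1-\alpha)v,\qquad j=0,\dots,m_k-1,$$
and set $x_k=y_{m_k}$.

The $k$-th outer step costs $m+m_k$ products. We follow Algorithm 3 of [1] in starting the inner iteration at $y_0$; formula (3.7) there starts it at the previous outer iterate instead.

**Lemma 2.1.** *Let $\psi>0$, $u=\psi(1-z)$ and $H_\tau(z)=1-z\sum_{j=0}^{\tau-1}u^j$. Then $x_k-x^*=p(B)(x_0-x^*)$, where*
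$$p(z)=\prod_{j=1}^k(1-z)^mH_{m_j}(z).\tag{2.2}$$
*For all complex $z$,*
$$\log|H_\tau(z)|\le\tau(\log^+\psi+2|z|).\tag{2.3}$$
*If $\psi>1$ and $b=1-1/\psi$, then for $z\ne b$,*
$$H_\tau(z)=\frac{1-z}{1-z/b}\Big(1-\frac zb\,u^{\tau-1}\Big).\tag{2.4}$$

**Proof.** We have $y_1-y_0=-B(y_0-x^*)$ and $y_{j+1}-y_j=\psi(I-B)(y_j-y_{j-1})$. Summation gives (2.2). The bound $|H_\tau(z)|\le(1+\tau|z|)\big(\max(1,\psi)(1+|z|)\big)^\tau$ gives (2.3). Formula (2.4) follows by summing the geometric series and using $u-1=\psi(b-z)$. □

Since $H_1=1-z$, the polynomial $p$ is a product of factors $H_\tau$. Its degree is the number of products used.

For $d\ge2$, let $W$ be a sum, with positive coefficients, of adjacency matrices of directed cycles of lengths $2,\dots,d$ that together cover all nodes. Let $\Delta$ be the diagonal matrix of row sums of $W$. We denote by $\mathcal G_d$ the set of all resulting matrices $P=W^T\Delta^{-1}$, of any order. These are centered Markov chains in the sense of [16], and $\mathcal G_2$ corresponds to weighted undirected graphs. Put
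$$\theta=\frac\pi2-\frac\pi d,\qquad \beta_*=\frac{\pi}{2(\pi-\theta)}=\frac d{d+2},\qquad t_1=\frac\omega2\sin^2\frac\pi d,$$
and, with the convention $\arg0=0$,
$$\mathcal D=\{z:|\arg z|\le\theta,\ |z-\omega|\le\omega\},\qquad \mathcal T=\{\epsilon+z:|\arg z|\le\theta,\ |z|\le t_1\}.$$

**Lemma 2.2.** *For $P\in\mathcal G_d$, the numerical range of $\Delta^{-1/2}B\Delta^{1/2}$ lies in $\{z\in\mathcal D:|z|\ge\epsilon\}$. If $\alpha\ge1/2$, every point of $\mathcal T$ is an eigenvalue of $B$ for some $P\in\mathcal G_d$.*

**Proof.** Split $W$ and $\Delta$ into the contributions of the cycles. Cyclic permutation matrices are normal, so $\mu=y^*W^Ty/y^*\Delta y$ is a convex combination of roots of unity of order at most $d$. Hence $|\mu|\le1$ and $|\arg(1-\mu)|\le\theta$. The first claim follows from $\omega(1-\alpha\mu)=\epsilon+\omega\alpha(1-\mu)$.

Let $C_j$ be the cyclic permutation matrix of order $j$. Take
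$$W=s_0I_d\otimes C_2+s_1C_d\otimes I_2+s_2C_d^T\otimes I_2,\qquad s_i\ge0,\quad s_0+s_1+s_2=1.$$
Then $P$ has the eigenvalue $s_0+s_1e^{2\pi i/d}+s_2e^{-2\pi i/d}$. The corresponding eigenvalues of $B$ fill a triangle with vertex $\epsilon$, half-angle $\theta$ and height $2\omega\alpha\sin^2(\pi/d)\ge t_1$. For $d=2$ the triangle is a segment. □

A *schedule* is a finite sequence $m_1,\dots,m_k$ of positive integers, which may be repeated periodically. It may depend on $\alpha$ and $d$, but not on $P$. Its worst-case *rate* per product is
$$\mathcal R(p)=-\frac1{\deg p}\log\sup_{P\in\mathcal G_d}\rho(p(B)).$$

**Remark 1.** Crouzeix and Palencia [17] proved that $\|p(A)\|_2$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $A$. By Lemma 2.2, the estimates of Section 3 therefore also bound the error in the norm $\|x\|_\Delta=\|\Delta^{-1/2}x\|_2$. For $d=2$ the matrix $\Delta^{-1/2}B\Delta^{1/2}$ is symmetric, and no factor is lost.

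From now on, $c$ and $C$ denote positive constants that depend only on $d$ and $\omega$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$.

## 3. The GMMS iteration method with $\psi>1$

### 3.1. Two lemmas

For $\phi\in[\theta/2,\theta]$ define
$$f_\phi(s)=\log|1-e^{s+i\phi}|,\qquad \beta_\phi=\frac\pi{2(\pi-\phi)}.$$
If $d=2$, then $\phi=0$. If $d\ge3$, then $\phi$ is bounded away from $0$. We shall often use $b\le\log\psi$.

The first lemma says that, near the origin, $\tau$ inner steps act like one long step of length about $\psi^{\tau-1}/b$.

**Lemma 3.1.** *There is a constant $0<\delta\le\min(1/20,t_1/2)$ with the following property. For every $\psi>1$ and $\phi\in[\theta/2,\theta]$, there is a continuous function $\sigma$ on $(0,\delta b]$ such that $|\sigma(t)-\log(b/t)|\le1$ and, for all $\tau\ge1$,*
$$\log|H_\tau(te^{i\phi})|=f_\phi\big((\tau-1)\log\psi-\sigma(t)\big)+O\big(t(\tau+1/b)\big).\tag{3.1}$$
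*If one side is $-\infty$, so is the other.*

**Proof.** Let $z=te^{i\phi}$. The first factor in (2.4) contributes $O(t/b)$ to the logarithm. Also $\log|u|\ge\log\psi-2t\ge b/2$.

*Case 1: $\phi=0$.* Put $s_0=\log(b/t)/\log u$ and $\sigma(t)=s_0\log\psi$. Then
$$0\le\sigma(t)-\log(b/t)\le4(t/b)\log(b/t)\le1.$$
With $s=\tau-1-s_0$, the second factor in (2.4) is $1-u^s$, and the main term of (3.1) is $\log|1-\psi^s|$. For $s\ne0$ and $\xi>0$,
$$0<\frac{\partial}{\partial\xi}\log|1-e^{\xi s}|=\frac s{1-e^{-\xi s}}\le\frac1\xi+\max(s,0).$$
Integration over $\log u\le\xi\le\log\psi$ bounds the difference by $2t(2/b+\tau)$.

*Case 2: $\phi>0$.* Put $\sigma(t)=\log(b/t)$, $w=(z/b)\psi^{\tau-1}$ and $w'=w(1-z)^{\tau-1}$. We must show that $\log|1-w'|-\log|1-w|=O(\tau t)$. Let $c_1=\frac14\sin(\theta/2)$.

If $\tau t\le c_1$, then $|w'-w|\le2\tau t|w|$ and $|1-w|\ge|w|\sin\phi$. Hence
$$\Big|\frac{1-w'}{1-w}-1\Big|\le\frac{2\tau t}{\sin\phi}\le\frac12,$$
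which suffices.

If $\tau t>c_1$ and $\delta$ is small, then $\tau-1\ge c_1/(2t)$. So $|w|$ and $|w'|$ are both at least $(t/b)e^{c_1b/(4t)}\ge2$. The difference of the logarithms is then at most $2\log2+2\tau t=O(\tau t)$ in modulus. □

The second lemma determines how often the long steps can be taken. Its proof uses the standard Mellin analysis of harmonic sums [18].

**Lemma 3.2.** *There is a constant $0<\ell_0\le1/2$ with the following property. For $0<\ell\le\ell_0$ and $\phi\in[\theta/2,\theta]$, there is a number $\beta=\beta(\ell,\phi)\le(1+\beta_*)/2$ with*
$$\beta-\beta_\phi\asymp\ell e^{-2\pi\phi/\ell}\tag{3.2}$$
*such that the $\ell$-periodic function*
$$F(s)=\sum_{j\in\mathbb Z}e^{-\beta(s+j\ell)}f_\phi(s+j\ell)$$
*has maximum $0$. Moreover, for all real $s$,*
$$S(s):=\sum_{j\le0}e^{-\beta j\ell}f_\phi(s+j\ell)\le-\frac c\ell\min(1,e^s).\tag{3.3}$$

**Proof.** First let $\beta$ range over $[\beta_\phi,(1+\beta_*)/2]$. For $0<\operatorname{Re}\zeta<1$ and $|\arg w|<\pi$,
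$$\int_0^\infty t^{-\zeta-1}\log(1+wt)\,dt=\frac{\pi w^\zeta}{\zeta\sin\pi\zeta}.$$
Average over $w=e^{\pm i(\pi-\phi)}$, passing to the limit if $\phi=0$. This gives
$$G(\zeta):=\int_{\mathbb R}e^{-\zeta s}f_\phi(s)\,ds=\frac{\pi\cos(\zeta(\pi-\phi))}{\zeta\sin\pi\zeta}.$$
The $k$-th Fourier coefficient of $F$ is $G(\beta+2\pi ik/\ell)/\ell$. Put $q=e^{-2\pi\phi/\ell}$. Writing the sine and cosine as exponentials, we find that for $k\ge1$ this coefficient equals
$$-\frac{e^{i\beta\phi}q^k}{2k}\big(1+O(\ell/k)\big).$$
The error terms are absolutely summable. Therefore
$$F(s)=\frac{G(\beta)}\ell+\operatorname{Re}\Big[e^{i\beta\phi}\log\big(1-qe^{2\pi is/\ell}\big)\Big]+O(\ell q).$$
By continuity this holds for every $s$, both sides being $-\infty$ when $\phi=0$ and $s\in\ell\mathbb Z$.

If $\phi=0$, then $q=1$ and the middle term has maximum $\log2$. If $\phi>0$, its maximum is $q+O(q^2)$, and $q\to0$ as $\ell\to0$. In both cases, for small $\ell_0$,
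$$q/2\le\max F-G(\beta)/\ell\le2q.$$
On our range, $-G(\beta)\asymp\beta-\beta_\phi$. Thus $\max F$ is positive at $\beta=\beta_\phi$ and, for small $\ell_0$, negative at $\beta=(1+\beta_*)/2$. It is continuous in $\beta$, because $e^F$ is jointly continuous in $(s,\beta)$. So it has a zero, and there $-G(\beta)\asymp\ell q$. This proves (3.2).

To prove (3.3), note that $f_\phi(s)\le0$ exactly when $e^s\le2\cos\phi$. Also $f_\phi(s)\le-\frac12e^s\cos\phi$ when $e^s\le\cos\phi$.

If $e^s\le2\cos\phi$, every term of $S(s)$ is nonpositive. At least $1/(2\ell)$ terms have $-2\le j\ell\le-1$, and each of them is at most $-ce^s$.

If $e^s>2\cos\phi$, then $F(s)\le0$ gives
$$S(s)\le-\sum_{j\ge1}e^{-\beta j\ell}f_\phi(s+j\ell).$$
All terms of the last sum are positive. At least $1/(2\ell)$ of them have $0\le j\ell-\log(2/\cos\theta)\le1$. For these $e^{s+j\ell}\ge4$, so each is at least $c$. □

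### 3.2. An accelerated schedule

**Theorem 3.1.** *Let $\psi=e^\ell$ with $0<\ell\le\ell_0$, let $\beta=\beta(\ell,\theta)$, and suppose $\epsilon\le b$. For every $m\ge0$ there is a schedule with*
$$\mathcal R(p)\ge\frac{c\,\ell}{1+m\ell}\Big(\frac\epsilon\ell\Big)^\beta.$$

**Proof.** Here $b\asymp\ell$. Let $r=e^{-\beta\ell}$, and let $J\ge0$ be the least integer with $e^{J\ell}\ge b/\epsilon$. Then $r^J\asymp(\epsilon/\ell)^\beta$. For a large constant $K$, define the subharmonic function
$$U(z)=\sum_{j=0}^Jr^j\log|H_{j+1}(z)|+\frac K{\ell^2}\log|1-z|.$$
On $\mathcal D$ we have $|z|^2\le2\omega\operatorname{Re}z$, and hence
$$\log|1-z|\le-(1-\omega)|z|\cos\theta.\tag{3.4}$$
We claim that
$$U(z)\le-c\,\frac{r^J}\ell\min(1,|z|/\epsilon)\qquad(z\in\partial\mathcal D).\tag{3.5}$$

*Case 1: $|z|>\delta b$.* By (2.3), the sum in $U$ is at most $C(\ell+|z|)/\ell^2\le C|z|/\ell^2$. For large $K$, (3.4) gives $U(z)\le-|z|/\ell^2\le-c/\ell$.

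*Case 2: $|z|=t\le\delta b$.* The claim is trivial at $z=0$. Otherwise $z=te^{\pm i\theta}$, and by symmetry we take the plus sign. The errors in (3.1) contribute $O(t/\ell^2)$ to $U$. With $\sigma=\sigma(t)$, the main terms add up to
$$r^JS(J\ell-\sigma)-\sum_{j<0}r^jf_\theta(j\ell-\sigma).$$
We have $e^{-\sigma}\le et/b\le1/2$, so $|f_\theta(j\ell-\sigma)|\le2e^{j\ell-\sigma}$ for $j<0$. Since $\beta$ is bounded away from $1$, the last sum is $O(t/\ell^2)$. For large $K$, (3.4) absorbs both $O(t/\ell^2)$ terms. Finally $e^{J\ell-\sigma}\ge t/(e\epsilon)$, so (3.3) gives (3.5).

On $\mathcal D$ we have $|z/(z+\epsilon)|\le\min(1,|z|/\epsilon)$. By (3.5) and the maximum principle,
$$U(z)+c\,\frac{r^J}\ell\operatorname{Re}\frac z{z+\epsilon}\le0\qquad(z\in\mathcal D).$$
The real part is at least $1/2$ when $|z|\ge\epsilon$. Hence there is a constant $c_2>0$ with $U\le-c_2r^J/\ell$ on $\{z\in\mathcal D:|z|\ge\epsilon\}$.

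Let $Q=(1+10/c_2)(J+1)^2$. Form a schedule, in any order, from the following outer steps:

- $\lceil Qr^{j-J}\rceil$ steps with $m_k=j+1$, for each $0\le j\le J$;
- $\lceil QKr^{-J}\ell^{-2}/(m+1)\rceil$ further steps with $m_k=1$.

Since $|1-z|\le1$ and $|z|\le2$ on $\mathcal D$, we obtain for $z\in\mathcal D$ with $|z|\ge\epsilon$
$$\log|p(z)|\le Qr^{-J}U(z)+\sum_{j=0}^J\log^+|H_{j+1}(z)|\le-\frac{c_2Q}\ell+5(J+1)^2\le-\frac{c_2Q}{2\ell}.$$
On the other hand, $\deg p\le CQr^{-J}(1+m\ell)/\ell^2$. The theorem follows from Lemma 2.2. □

## 4. Some comparison results for the GMMS iteration method

In this section $\alpha\ge\alpha_0$, where $\alpha_0<1$ depends only on $d$ and $\omega$ and is sufficiently close to $1$. By Lemma 2.2,
$$\mathcal R(p)\le-\frac1{\deg p}\log\max_{\mathcal T}|p|.$$

**Lemma 4.1.** *Let $2\epsilon\le h\le t_1$. If $p$ is a polynomial with $p(0)=1$ and $\log|p|\le E$ on $|z-\epsilon|\le h$, then*
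$$-\log\max_{\mathcal T}|p|\le CE(\epsilon/h)^{\beta_*}.$$

**Proof.** The function $\xi\mapsto\log|p(\epsilon-h\xi^{1/\beta_*})|$ is subharmonic on the half-disc $|\xi|<1$, $\operatorname{Re}\xi>0$. It is at most $E$ on the arc and at most $\log\max_{\mathcal T}|p|$ on the diameter. It vanishes at $\xi_0=(\epsilon/h)^{\beta_*}\le2^{-1/2}$.

The harmonic measure of the arc at $\xi_0$ is $\chi=\frac4\pi\arctan\xi_0\le\frac4\pi\xi_0<0.91$. The two-constants theorem [19] gives $0\le\chi E+(1-\chi)\log\max_{\mathcal T}|p|$, and the claim follows. □

We first show that acceleration requires both $\psi>1$ and variable $m_k$.

**Theorem 4.1.** *Let $m\ge0$.*

*(i) If $0<\psi\le1$, then $\rho(p(B))\ge\rho(M^{-1}N)^{\deg p}$ for every schedule and every $P$. In particular $\mathcal R(p)\le C(1-\alpha)$.*

*(ii) If all $m_k$ are equal, then $\mathcal R(p)\le C(1-\alpha)$ for every $\psi>0$.*

**Proof.** (i) The number $\epsilon$ is an eigenvalue of $B$, and
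$$H_\tau(\epsilon)\ge1-\epsilon\sum_{j<\tau}(1-\epsilon)^j=(1-\epsilon)^\tau.$$

(ii) It suffices to treat $p=(1-z)^mH_\tau$, and we may assume $\max_{\mathcal T}|p|\le1$. Let $\nu=m+\tau$ and $A=\sum_{j<\tau}\psi^j$. The point $t=\max(\epsilon,t_1/\nu)\le1/2$ lies in $\mathcal T$, so
$$1\ge-p(t)\ge tA(1-t)^\nu-1.$$
Thus $A\le2e^{2\nu t}/t\le C\nu e^{2\nu\epsilon}$. For $|z|\le3\epsilon$ it follows that
$$|p(z)|\le(1+3\epsilon)^\nu(1+3\epsilon A)\le e^{C\nu\epsilon}.$$
Now apply Lemma 4.1 with $h=2\epsilon$. □

The next lemma measures the loss caused by the gaps between the powers of $\psi$. For $\psi>1$ put
$$\nu=\lceil(\log\psi)/\ell_0\rceil,\qquad\ell=(\log\psi)/\nu.\tag{4.1}$$
Either $\nu=1$ or $\ell_0/2<\ell\le\ell_0$. In both cases $\ell\asymp b$.

**Lemma 4.2.** *Let $\psi>1$, $\phi\in[\theta/2,\theta]$, $\beta=\beta(\ell,\phi)$ and $0<t_0\le e^{-5}\delta b$. Every polynomial (2.2) satisfies*
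$$-\log\max_{t_0\le t\le\delta b}|p(te^{i\phi})|\le C\,(\log\psi)\,(t_0/b)^\beta\deg p.$$

**Proof.** Choose $s_*$ with $F(s_*)=0$. Let $\Gamma$ be the set of points of the lattice $-s_*+\ell\mathbb Z$ that lie in the interval
$$[\,\log(1/\delta)+1,\ \log(b/t_0)-1\,],$$
whose length is at least $3$. By Lemma 3.1 and the intermediate value theorem, each $s\in\Gamma$ equals $\sigma(t_s)$ for some $t_s\in[t_0,\delta b]$. Moreover $t_s\le be^{1-s}$. Hence
$$Z:=\sum_{s\in\Gamma}e^{\beta s}\ge\frac c\ell\Big(\frac b{t_0}\Big)^\beta,\qquad \sum_{s\in\Gamma}e^{\beta s}t_s\le\frac{Cb}\ell\le C.\tag{4.2}$$
We claim that, for every $\tau\ge1$,
$$\sum_{s\in\Gamma}e^{\beta s}\log|H_\tau(t_se^{i\phi})|\ge-C\nu\tau.\tag{4.3}$$

*Case 1: $\tau\log\psi\le1$.* Here $|u|\le\psi^2$, so $|H_\tau-1|\le e^2\tau t_s\le e^2\delta<1/2$. Thus $\log|H_\tau|\ge-C\tau t_s$, and (4.2) gives (4.3).

*Case 2: $\tau\log\psi>1$.* Here $1/b\le1+1/\log\psi\le2\tau$. Put $a=(\tau-1)\log\psi\in\ell\mathbb Z$. By (3.1) and (4.2), the left side of (4.3) equals
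$$\sum_{s\in\Gamma}e^{\beta s}f_\phi(a-s)+O(\tau).$$
Extended over the whole lattice, this sum equals $e^{\beta a}F(s_*)=0$. The lattice points to the right of $\Gamma$ contribute a positive multiple of a value of $S$, which is negative by (3.3). For the points to the left we use $f_\phi(a-s)\le1+a+|s|$. They contribute at most $C(1+a)/\ell\le C\nu\tau$. This proves (4.3).

Summing (4.3) over the factors of $p$ gives
$$Z\max_{s\in\Gamma}\log|p(t_se^{i\phi})|\ge-C\nu\deg p.$$
The lemma follows from (4.2) and $\nu\ell=\log\psi$. □

We can now prove the main result. Recall $L$, $\Lambda$ and $\Phi$ from (1.2).

**Theorem 4.2.** *Let $d\ge2$ and $0<\omega<1$, and consider the GMMS method with the splitting (2.1) on $\mathcal G_d$. There are $c,C>0$ and $\alpha_0<1$, depending only on $d$ and $\omega$, such that the following hold for $\alpha_0\le\alpha<1$ and $m\ge0$.*

*(i) For $\psi=e^{1/\Lambda}$, some schedule has $\mathcal R(p)\ge c\,\Phi/(1+m/\Lambda)$.*

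*(ii) For every $\psi>0$, every schedule has $\mathcal R(p)\le C\,\Phi$.*

**Proof.** Note that $\Phi\asymp\epsilon^{\beta_*}\Lambda^{\beta_*-1}$.

(i) Apply Theorem 3.1 with $\ell=1/\Lambda$. By (3.2), $\beta-\beta_*\le C/L$; for $d\ge3$ this uses $2\pi\theta>1$. Hence $(\epsilon/\ell)^{\beta-\beta_*}\ge\epsilon^{C/L}\ge c$, which gives the claim.

(ii) *Case 1: $\log\psi\le20/\Lambda$.* Let $h=2\epsilon+\log^+\psi$. By (2.3), $\log|p|\le5h\deg p$ on $|z-\epsilon|\le h$. Lemma 4.1 gives
$$\mathcal R(p)\le C\epsilon^{\beta_*}h^{1-\beta_*}\le C\Phi\,(2\epsilon\Lambda+\Lambda\log^+\psi)^{1-\beta_*}\le C\Phi.\tag{4.4}$$

*Case 2: $\psi\ge4/\epsilon$.* For $\tau\ge2$ we have $H_\tau(\epsilon)\le1-\epsilon\psi(1-\epsilon)\le-1$. So $|p(\epsilon)|\ge(1-\epsilon)^{\deg p}$, and $\mathcal R(p)\le2\epsilon=o(\Phi)$.

In the remaining cases $20/\Lambda<\log\psi\le CL$. With $\nu$ and $\ell$ as in (4.1), we then have $\ell\ge20/\Lambda$ and $b\ge c/\Lambda$.

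*Case 3: $d=2$.* Apply Lemma 4.2 with $\phi=0$ and $t_0=\epsilon$. The segment $[\epsilon,\delta b]$ lies in $\mathcal T$. Also $\epsilon/b\le e^{-L/2}$, and $\beta\ge\frac12+c\ell$ by (3.2). Therefore
$$\mathcal R(p)\le C\nu\sqrt{\epsilon\ell}\,e^{-c\ell L}\le C\Phi\,\nu\sqrt{\ell L}\,e^{-c\ell L}.\tag{4.5}$$
If $\nu=1$, this is at most $C\Phi$. If $\nu\ge2$, then $\ell>\ell_0/2$ and $\nu\le CL$, so it is $o(\Phi)$.

*Case 4: $d\ge3$.* Apply Lemma 4.2 with $\phi=\theta-1/L$ and $t_0=2L\epsilon$. For $t_0\le t\le\delta b$ we have $t\sin(\theta-\phi)\ge\epsilon\sin\theta$. This means that $0\le\arg(te^{i\phi}-\epsilon)\le\theta$, so $te^{i\phi}\in\mathcal T$.

Since $\ell\ge20/\log L$ and $2\pi\phi<10$, we have $e^{-2\pi\phi/\ell}\ge L^{-1/2}$. Also $\beta_\phi\ge\beta_*-1/L$. Thus (3.2) gives $\beta\ge\beta_*+L^{-2/3}$. Finally $t_0/b\le L^2\epsilon\le e^{-L/2}$, and therefore
$$\mathcal R(p)\le CL^3e^{-L^{1/3}/2}\epsilon^{\beta_*}=o(\Phi).\qquad\square$$

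## 5. The choices of the parameters

### 5.1. The parameter $\psi$

**Corollary 5.1.** *Fix $\eta>0$. In the setting of Theorem 4.2, suppose that $\mathcal R(p)\ge\eta\Phi$ and that $\alpha$ is sufficiently close to $1$, depending on $d,\omega,\eta$. Then $c_\eta/\Lambda\le\psi-1\le C_\eta/\Lambda$, with positive constants depending only on $d,\omega,\eta$. In particular $\rho(\psi M^{-1}N)>1$.*

**Proof.** The bounds $o(\Phi)$ in the preceding proof are uniform in $\psi$, $m$ and the schedule. So only Case 1, or Case 3 with $\nu=1$, can occur. Then (4.4) bounds $\Lambda\log\psi$ from below, and (4.5) bounds it from above. Since $\epsilon\Lambda\to0$, we obtain $\psi(1-\epsilon)>1$. □

### 5.2. An explicit choice for undirected graphs

The constants in Theorem 3.1 are not explicit. We therefore add a simple schedule with a weaker exponent. It follows the ruler pattern $1,2,1,3,1,2,1,4,\dots$, which is familiar from the silver schedule [15].

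**Theorem 5.1.** *Let $P\in\mathcal G_2$, $0<\alpha<1$, $\omega=1/2$, $\psi=3$ and $m\ge5$. Let $J$ be the least integer with $3^J\ge11/(1-\alpha)$. For $1\le k<2^J$, let $m_k-1$ be the exponent of $2$ in $k$. Then one period reduces $\|x-x^*\|_\Delta$ by a factor of at least $e$, and uses fewer than $10(m+2)(1-\alpha)^{-\log_32}$ products.*

**Proof.** The value $m_k=\tau$ occurs $2^{J-\tau}$ times. So the cost is less than $(m+2)2^J$, and $2^J<2(11/(1-\alpha))^{\log_32}$ gives the stated bound. By Remark 1, it remains to prove
$$V(z):=\sum_{\tau=1}^J2^{-\tau}\log|(1-z)^mH_\tau(z)|\le-2^{-J}\qquad(\epsilon\le z\le1).$$
Note that $J\ge3$, so the weights $2^{-\tau}$ add up to at least $7/8$.

*Case 1: $z\ge1/3$.* Here $0\le u\le2$ and $|H_\tau|\le2^\tau$. Hence $V\le2\log2-\frac{35}8\log\frac32<-\frac18$.

*Case 2: $z<1/3$.* Here $2<u<3$. Put $y=z/(2-2z)<1/4$ and define $s>0$ by $u^{-s}=y$. By (2.4),
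$$|H_\tau(z)|=\frac{1-z}{1-3z/2}\,|1-u^{\tau-s}|\le\frac{1-z}{1-3z/2}\,|1-3^{\tau-s}|.$$
Since $2ys\le2y\log_2(1/y)\le1$, we have
$$3^s=(1+2y)^s/y\le e/y\le4e/(1-\alpha)\le3^J.$$
Thus $j=\lceil s\rceil\le J$. Let $w=3^{j-s}\in[1,3)$. Use $\log(1-t)\le-t$ for $\tau<j$ and $\log(t-1)\le\log t$ for $\tau>j$. This gives
$$\sum_{\tau=-\infty}^J2^{-\tau}\log|1-3^{\tau-s}|\le2^{-j}\big[-2w+\log(9w(w-1))\big]\le-2^{-j},$$
because the bracket is largest at $w=1+1/\sqrt2$, where it is less than $-1.02$.

Since $3^{-s}\le y$, the terms with $\tau\le0$ add up to at least $-3y/(1-y)\ge-3z$. Moreover,
$$\log\frac{(1-z)^{m+1}}{1-3z/2}\le(-6+3\log2)z\le-3.9z.$$
Hence $V\le-2^{-j}+3z-\frac78\cdot3.9z\le-2^{-J}$. □

**Remark 2.** Here $\log_32<0.631$. For $m=5$, the stated bound beats the worst case of the power method only when $1-\alpha$ is below about $10^{-5}$. All our results assume exact arithmetic. We report no experiments and claim no practical advantage over Chebyshev or Krylov methods.

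## 6. Conclusion

For the damped Jacobi splitting on unions of cycles of length at most $d$, we have determined up to constants the best worst-case rate of the GMMS method as $\alpha\to1$. Scheduling the numbers of inner steps recovers the exponent of the best polynomial methods, provided that the inner iteration is slightly divergent. The remaining loss has exact order $\sqrt{\log\kappa}$ on undirected graphs and $(\log\log\kappa)^{2/(d+2)}$ for $d\ge3$. The best constants and the effect of rounding errors remain open.
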